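# Negative curvature directions can make a truncated Newton method sublinear under the Polyak–Łojasiewicz inequality: sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The truncated Newton method of Fasano and Lucidi chooses between a Newton-type direction and a negative curvature direction by comparing their values in the quadratic model. Its convergence to second order points relies on an auxiliary direction, whose length is left free. We take for this direction an exact or approximate leftmost eigenvector, with length equal to the $a$-th power of its absolute curvature. We consider $C^4$ functions which satisfy the Polyak–Łojasiewicz inequality on a compact level set. The worst-case number of iterations needed to bring the gradient norm below $\tau$ is of exact order $\tau^{-(2-4a)/(1+2a)}$ for $0\le a<1/2$, and of exact order $\log(1/\tau)$ for $a=1/2$. For $a>1/2$ it is $O(\log\log(1/\tau))$, provided the inner tolerances are suitably small. The lower bounds hold in five variables, for all parameters of the method and all inner stopping criteria. For exact unit eigenvectors we give a polynomial which satisfies the inequality globally, and on which the function values decay exactly like $1/k$ from almost every starting point near a minimizer.

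**Keywords:** Truncated Newton methods, negative curvature directions, Polyak–Łojasiewicz inequality, non-isolated minimizers, lower bounds.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth, has minimum value $f^*$, and satisfies the Polyak–Łojasiewicz (PL) inequality

$$2\kappa\,(f(x)-f^*)\le\|\nabla f(x)\|^2,\qquad \kappa>0. \tag{1.2}$$

This condition allows the minimizers to form a manifold, as happens in overparametrized least squares. The Hessian may then be indefinite arbitrarily close to the solutions. Hence a device designed to leave saddle points may remain active during the final convergence.

Many methods are fast under (1.2). The gradient method converges linearly [9]. Cubic regularization converges superlinearly [8], and in fact quadratically [10, 13]. Trust region methods with truncated Conjugate Gradient (CG) converge superlinearly [11].

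The closest negative result we know is due to Rebjock and Boumal [10]. They show that the minimizers may fail to capture the iterates of a trust region method whose subproblems are solved exactly. A $1/k$ decay near a manifold of minimizers appears in [1, Remark A.12], for a gradient stepsize designed to seek flat minima. We are not aware of a sublinear lower bound under (1.2) for a linesearch method with negative curvature directions.

Here we examine the algorithm `ALA` of Fasano and Lucidi [4], which develops the approach of [5]. At each iteration it follows the better of two directions, as judged by the quadratic model. Theorem 3.1(b) of [4] proves that its limit points satisfy the second order necessary conditions, provided that an auxiliary direction $\hat s_k$ is included. We let $\hat s_k$ be an approximate leftmost eigenvector, with curvature $-\Lambda_k$ and length $\Lambda_k^a$. The theory in [4] admits every $a\ge0$. Unit vectors correspond to $a=0$, the scaling of Moré and Sorensen [7] to $a=1/2$, and that of [3, 12] to $a=1$. For $C^4$ functions satisfying (1.2) on a compact level set, we prove the following.

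(a) If $0\le a<1/2$, then `ALA` needs $\Theta(\tau^{-(2-4a)/(1+2a)})$ iterations in the worst case to reach $\|\nabla f\|\le\tau$. If $a=1/2$, it needs $\Theta(\log(1/\tau))$. The lower bounds hold for $n=5$, however accurately Newton's equation is solved.

(b) If $a>1/2$, the negative curvature direction is never chosen near the minimizers. With suitable inner tolerances, the gradient norms converge quadratically.

(c) If $a=0$, the worst case occurs for one fixed function and an open set of starting points. Near the iterates this function is a polynomial of degree six. With exact eigenvectors, the open set has full measure in a neighborhood of a minimizer.

Thus Theorem 3.1(b) of [4] cannot be supplemented with even a linear rate under (1.2). Our examples have singular Hessians at the solutions, so they do not concern superlinear convergence at nonsingular minimizers. They also do not concern the variant without $\hat s_k$ which is preferred in the experiments of [4].

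Section 2 recalls the search directions. Section 3 recalls the algorithm and states the bounds. Section 4 constructs the slow functions and states (c). The proofs of the theorems are collected in the Appendix.

Norms are Euclidean and arithmetic is exact. We write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$, and $\lambda_k$ is the least eigenvalue of $H_k$. The index $k$ is dropped when a single iteration is discussed. The letters $c,C$ denote positive constants, which may change from line to line.

## 2 The search directions $d_k$ and $s_k$

The parameters $N$ and $\Delta_0$ below are those of `ALA` (see Section 3).

**Assumption 1**

- *The function $f$ belongs to $C^4(\mathbb R^n)$, $f(x_0)>f^*$, and $\mathcal L_0=\{x: f(x)\le f(x_0)\}$ is compact.*
- *Inequality (1.2) holds on $\mathcal L_0$.*
- *The derivatives of $f$ of orders one to four have norm at most $L$ within distance $1+N\Delta_0$ of $\mathcal L_0$.*

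The directions of [4] are built from the following procedure, where $g\ne0$ and $\varepsilon\in(0,2)$.

> **CG_gen.** Set $r_0=p_0=-g$. For $i=0,1,\dots$:
>
> 1. Stop if $|p_i^THp_i|<\varepsilon\|p_i\|^2$ (we say that $p_i$ is *rejected*).
> 2. Set $\rho_i=p_i^Tr_i/p_i^THp_i$ and $r_{i+1}=r_i-\rho_iHp_i$.
> 3. Stop if $r_{i+1}=0$ or if the inner stopping criterion holds.
> 4. Set $p_{i+1}=r_{i+1}+(\|r_{i+1}\|^2/\|r_i\|^2)\,p_i$.

The inner stopping criterion is arbitrary unless we specify it. If $p_0$ is rejected, put $d=-g$ and $\bar s=0$. Otherwise put

$$d=\sum_{\rho_i>0}\rho_ip_i,\qquad \bar s=\sum_{\rho_i<0}|\rho_i|\,p_i .$$

We now specify the auxiliary direction. Fix $a\ge0$ and $\chi\in(0,1]$.

**Assumption 2** *If $\lambda\ge0$ then $\hat s=0$. If $\lambda<0$ then $\hat s=\Lambda^av$, where*

$$\|v\|=1,\qquad \gamma:=-g^Tv\ge0,\qquad \Lambda:=-v^THv\ge\chi|\lambda|,\qquad \|Hv\|\le\Lambda/\chi . \tag{2.1}$$

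For $\chi=1$ the vector $v$ is an exact leftmost eigenvector. Smaller values of $\chi$ allow Ritz vectors which capture a fixed fraction of $\lambda$ and have a bounded relative residual. Since $\hat s^TH\hat s\le-(\chi|\lambda|)^{1+2a}$ when $\lambda<0$, the requirements on $\hat s$ in [4, Assumption 2] are met.

> **Selection rule** ([4, Scheme 2]). Let $s=\bar s+\hat s$ if $(\bar s+\hat s)^TH(\bar s+\hat s)<0$, and $s=\bar s$ otherwise. With $q(p)=g^Tp+\frac12p^THp$, choose $s$ if $q(s)<q(d)$, and choose $d$ otherwise.

The next proposition is essentially contained in [4, 6]. We include a proof to fix the constants.

**Proposition 2.1** *Let $\|H\|\le L$, $c_1=\max\{1,n/\varepsilon\}$ and $c_2=\min\{1-\varepsilon/2,\,1/(2L)\}$. Then:*

*i) $\max\{\|d\|,\|\bar s\|\}\le c_1\|g\|$;*

*ii) $g^Td\le-c_2\|g\|^2$ if $d$ is chosen, and $q(s)\le-c_2\|g\|^2$ if $s$ is chosen;*

*iii) if $\lambda>-\varepsilon$, then $\bar s=0$ and $s=\hat s$.*

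**Proof.** The directions which are not rejected are conjugate and have nonzero curvature, so there are at most $n$ of them. The CG identities $p_i^Tr_i=\|r_i\|^2=-g^Tp_i$ give

$$|\rho_i|\,\|p_i\|\le\min\{\|g\|,\|r_i\|\}/\varepsilon, \tag{2.2}$$

and i) follows.

If $p_0$ is rejected, then $g^Td=-\|g\|^2$ and $q(d)\le-(1-\varepsilon/2)\|g\|^2$, which gives ii). Otherwise conjugacy yields $q(d)=\frac12g^Td$ and $q(s)\le g^Ts\le g^T\bar s$. Every term of $d$ and $\bar s$ is a descent direction, and $g^T(|\rho_0|p_0)\le-\|g\|^2/L$. Hence $\min\{q(d),q(s)\}\le-\|g\|^2/(2L)$, and ii) holds again.

Finally, if $\lambda>-\varepsilon$ then every $p_i$ of negative curvature is rejected, which proves iii). □

## 3 The algorithm and its worst-case rates

Algorithm `ALA` stores the value of $f$ at some of the iterates, which we call *recorded*. We denote by $F$ the largest value of $f$ at the last $M+1$ recorded points (at all of them, if there are fewer). Along a unit vector $e$ of negative curvature the algorithm uses the test

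$$f(x+he)\le f(x)+\mu\left(h\,g^Te+\tfrac12h^2e^THe\right). \tag{3.1}$$

The scheme below restates [4, Table 3.1]. In that table the references to the two branches are interchanged in Step 1, and we follow the accompanying text.

> **ALA.** Fix $\beta,\delta\in(0,1)$, $\mu\in(0,1/2)$, $\Delta=\Delta_0>0$ and integers $N\ge1$, $M\ge0$. Record $x_0$. Iteration $k$ runs as follows, and ends as soon as $x_{k+1}$ is defined.
>
> **Step 1.** Compute $d_k$ and $s_k$, and apply the selection rule.
>
> **Step 2 (check).** Suppose that $x_k$ is not recorded, and that at least one of the following holds: $s_k$ is chosen; $\|d_k\|>\Delta$; $N$ steps have been taken since the last recorded point. If $f(x_k)<F$, record $x_k$. If $f(x_k)\ge F$, replace $x_k,g_k,d_k$ by their values at the last recorded point and go to Step 5.
>
> **Step 3 (monotone linesearch).** If $s_k$ is chosen, let $e=s_k/\|s_k\|$. From any initial trial length, backtrack or extrapolate by the factor $\beta$ to find $h>0$ such that (3.1) holds for $h$ and fails for $h/\beta$. Record $x_{k+1}=x_k+he$.
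>
> **Step 4 (free step).** If $\|d_k\|\le\Delta$, set $x_{k+1}=x_k+d_k$ and replace $\Delta$ by $\delta\Delta$.
>
> **Step 5 (nonmonotone linesearch).** Take the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $f(x_k+\alpha d_k)\le F+\mu\alpha g_k^Td_k$. Record $x_{k+1}=x_k+\alpha d_k$.

The value $F$ never increases. Hence the recorded points lie in $\mathcal L_0$, and all iterates lie within distance $N\Delta_0$ of $\mathcal L_0$. Each linesearch starts at the last recorded point and follows the direction chosen there.

A *run* is any sequence generated in this way under Assumption 2. The inner stopping criterion, the vectors in (2.1) and the initial trial lengths may be chosen freely. We let $K(\tau)$ be the first $k$ such that $\|g_k\|\le\tau$ at Step 1.

**Theorem 3.1** *Let Assumptions 1 and 2 hold, and let $0<\tau\le1/10$. There is a constant $C$, depending only on $n,L,\kappa,a,\chi,\varepsilon$ and the parameters of* `ALA`*, such that every run has the following properties.*

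*(a) If $0\le a<1/2$, then $K(\tau)\le C\tau^{-(2-4a)/(1+2a)}$.*

*(b) If $a\ge1/2$, then $K(\tau)\le C\log(1/\tau)$.*

*(c) If $a>1/2$, $\varepsilon<\kappa$, and the inner stopping criterion is $\|r_{i+1}\|\le\|g\|^2$, then $K(\tau)\le C\log\log(1/\tau)$.*

**Proof.** See Section 5. □

Our main result shows that (a) is sharp, and that (b) is sharp at $a=1/2$.

**Theorem 3.2** *Let $n=5$, and fix $a,\chi,\varepsilon$ and the parameters of* `ALA`*. There are constants $L,\kappa>0$, depending only on $\beta,\mu,\chi,N,\Delta_0$, with the following properties.*

*(a) Let $0\le a<1/2$. For every sufficiently small $\tau>0$ there are $f\in C^\infty$ and $x_0$, satisfying Assumption 1 with these $L,\kappa$, such that every run has*

$$K(\tau)\ge c\,\tau^{-(2-4a)/(1+2a)},$$

*where $c>0$ does not depend on $\tau$.*

*(b) Let $a=1/2$. There are one function $f\in C^\infty$ and a nonempty open set of points $x_0$, satisfying Assumption 1 with these $L,\kappa$, such that every run has $\|g_k\|\ge c\,2^{-k}$ for all $k$, where $c=c(x_0)>0$.*

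**Proof.** See Section 5. □

## 4 The slow functions

We identify $\mathbb R^5$ with $\mathbb C\times\mathbb C\times\mathbb R$, write its points as $\xi=(y,\zeta,z)$, and put $\langle y,t\rangle=\operatorname{Re}(\bar yt)$. For $w\in[0,1]$ define

$$u=\zeta-\tfrac12y^2,\qquad \eta=z-\tfrac12w|y|^2,\qquad A=1-2|y|^2+2|y|^4,\qquad G=A\eta,$$

$$P_w(\xi)=\tfrac12|u|^2+\tfrac12A\eta^2=\tfrac12|u|^2+\frac{G^2}{2A}. \tag{4.1}$$

We have $A\ge1/2$ and

$$\nabla_\zeta P_w=u,\qquad \partial_zP_w=G. \tag{4.2}$$

Hence $P_w$ has minimum value $0$ and satisfies (1.2) on all of $\mathbb R^5$, with $\kappa=1/2$.

The idea is easiest to see for $w=a=0$. On the $z$-axis the factor $A$ creates the curvature $-4P_0$. At unit length the model then predicts the decrease $2P_0$, whereas a Newton-type direction can predict only about $P_0$. The surface $\zeta=y^2/2$ bends along every tangent direction, so the linesearch must take a short step. Since $y^2$ is harmonic, leaving this surface on any side creates more negative curvature, and the situation repeats. The parameter $w$ supplies the extra curvature needed when $a>0$.

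The level sets of $P_w$ are unbounded, but this can be corrected far from the iterates.

**Proposition 4.1** *Let $R=1+\beta^{-1}(\mu\chi)^{-1/2}$. There are nonnegative $C^\infty$ functions $\tilde P_w$, equal to $P_w$ when $\|(y,\zeta)\|\le R$, and a number $c_0>0$ with the following property. For each $\nu\ge1$, the function $f(x)=\tilde P_w(\nu x)$ satisfies Assumption 1 whenever $0<f(x_0)\le c_0$, with $L$ and $\kappa$ independent of $w$ and $x_0$.*

**Proof.** Take a smooth $\psi(y,\zeta)\ge0$ which vanishes on the ball of radius $R$ and equals $\|(y,\zeta)\|^4$ outside a larger ball. By Sard's theorem, the map $-u/\psi$ on $\{\psi>0\}$ has a regular value $\theta\in\mathbb C\setminus\{0\}$. Put

$$\tilde u=u+\theta\psi,\qquad \tilde P_w=\tfrac12|\tilde u|^2+\tfrac12A\eta^2.$$

Since $|\tilde u|\to\infty$ as $\|(y,\zeta)\|\to\infty$, the level sets are bounded uniformly in $w$. This gives $L$.

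The Jacobian $D\tilde u$ is onto at every zero of $\tilde u$. Where $\psi>0$ this follows from the choice of $\theta$, and where $\psi=0$ we have $D\tilde u=Du$. By compactness, $\|D\tilde u^T\tilde u\|\ge c|\tilde u|$ whenever $|\tilde u|$ is small. Thus on a low level set we have both $\|\nabla\tilde P_w\|\ge c|\tilde u|-C|\eta|$ and $\|\nabla\tilde P_w\|\ge|\eta|/2$. These give (1.2), uniformly in $w$. □

For unit directions a single function suffices, namely

$$P_0(y,\zeta,z)=\tfrac12\left|\zeta-\tfrac12y^2\right|^2+\tfrac12\left(1-2|y|^2+2|y|^4\right)z^2 .$$

**Theorem 4.1** *Let $a=0$, and let $f(x)=P_0(x/\sqrt\chi)$ or $f(x)=\tilde P_0(x/\sqrt\chi)$. Fix any $\varepsilon$ and any parameters of* `ALA`*.*

*(a) There is a nonempty open set of starting points from which every run is infinite and bounded, chooses $s_k$ at every iteration, and satisfies*

$$\frac{c}{k+1/f(x_0)}\le f(x_k)\le\frac{C}{k+1/f(x_0)}\qquad\text{for all }k\ge0 .$$

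*(b) If $\chi=1$, every run which starts sufficiently close to the origin with $z\ne0$ enters this set, and $f(x_k)=\Theta(1/k)$.*

**Proof.** See Section 5. □

By (1.2) these runs have $\|g_k\|\ge c/\sqrt{k+1}$, which matches Theorem 3.1(a). For $0<a<1/2$ the function in Theorem 3.2(a) depends on $\tau$ through $w$. We do not know whether a single run on a fixed function can attain the exponent in that range.

## 5 Appendix

We first prove the upper bounds. Until the end of the proof of Theorem 3.1, Assumptions 1 and 2 hold, the constants depend on the data listed in that theorem, and $\omega=\|g\|$. The number $\bar\omega\in(0,1/10]$ is a sufficiently small constant.

The description of the Hessian in the first lemma is known (see [10]).

**Lemma 5.1** *Let $x\in\mathcal L_0$ and $0<\omega\le\bar\omega$. There is a minimizer $x^*$ such that, with $H^*=\nabla^2f(x^*)$ and $\Pi$ the orthogonal projector onto $\ker H^*$,*

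$$H^*\succeq\kappa(I-\Pi),\qquad \|H-H^*\|\le C\omega,\qquad \|\Pi g\|\le C\omega^2. \tag{5.1}$$

*If $\lambda<0$ and $v$ satisfies (2.1), then*

$$\Lambda\le|\lambda|\le C\omega,\qquad \gamma\le C\omega^2,\qquad |D^3f(x)[v,v,v]|\le C\omega. \tag{5.2}$$

**Proof.** Along the gradient flow from $x$, inequality (1.2) gives $\frac{d}{dt}\sqrt{f-f^*}\le-\sqrt{\kappa/2}\,\|\nabla f\|$. Hence the flow converges to a minimizer $x^*$ with $\|x-x^*\|\le\omega/\kappa$.

The point $x^*$ is interior to $\mathcal L_0$. Expanding (1.2) along an eigenvector of $H^*$ with eigenvalue $\ell>0$, we get $\kappa\ell\le\ell^2$. Together with $g=H^*(x-x^*)+O(\omega^2)$ and the bound on the third derivative, this proves (5.1). It follows that $|\lambda|\le C\omega$ when $\lambda<0$.

Next, $\|H^*v\|\le\Lambda/\chi+C\omega\le C\omega$, so that $\|v-\Pi v\|\le C\omega$. Therefore $\gamma\le\|\Pi g\|+\omega\|v-\Pi v\|\le C\omega^2$.

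Finally, the restriction of $f$ to the line $x^*+\mathbb R\,\Pi v$ has a minimum at $x^*$ with zero second derivative. Its third derivative must vanish there too, and the last bound follows. □

**Lemma 5.2** *Let $m=\max\{1,2/(1+2a)\}$. If a linesearch starts at $x$, with $\omega>0$, and produces $x_+$, then*

$$f(x_+)\le F-c\,\omega^{2m},\qquad f(x_+)-f^*\le C\omega^2. \tag{5.3}$$

*If $a>1/2$, then $d$ is chosen at every $x\in\mathcal L_0$ with $0<\omega\le\bar\omega$.*

**Proof.** Recall that $f(x)\le F$, $\omega\le L$ and $F-f^*\le L^2/(2\kappa)$.

Consider Step 5. By Proposition 2.1 and Taylor's theorem, every stepsize

$$\alpha\le\min\{1/(c_1L),\ 2(1-\mu)c_2/(Lc_1^2)\}$$

passes the test. So the accepted stepsize is at least $c$, and $f(x_+)\le F-c\omega^2\le F-c\omega^{2m}$. If $c_1\omega\le1$ then $f(x_+)\le f(x)+Lc_1^2\omega^2/2$, and (1.2) gives the second bound. If $c_1\omega>1$, that bound follows from $f(x_+)\le F$.

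Consider Step 3. Here $f(x_+)\le f(x)$, so the second bound follows from (1.2). Put

$$b=|g^Te|+|e^THe|\le2L,\qquad T=|D^3f(x)[e,e,e]|.$$

Since $\|s\|\le C$ and $q(s)\le-c_2\omega^2$, we have $b\ge c\omega^2$. We claim that

$$T^2\le Cb,\qquad b\ge c\,\omega^m. \tag{5.4}$$

If $\omega>\bar\omega$, then $b\ge c$ and both inequalities are clear. If $\omega\le\bar\omega$, then $\lambda>-\varepsilon$ by (5.1), so $s=\hat s$ and $e=v$. Now (5.2) gives $T^2\le C\omega^2\le Cb$. For $a=0$ we have $m=2$ and the claim is proved. For $a>0$,

$$c_2\omega^2\le-q(s)=\gamma\Lambda^a+\tfrac12\Lambda^{1+2a}\le C\omega^{2+a}+\tfrac12\Lambda^{1+2a}.$$

Thus $\Lambda^{1+2a}\ge c_2\omega^2$ when $\bar\omega$ is small, which proves (5.4). For $a>1/2$ and small $\bar\omega$ this inequality contradicts $\Lambda\le C\omega$. That proves the last assertion of the lemma.

Let $h'=h/\beta$. If $h'\le1$, the failure of (3.1) at $h'$ gives

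$$\tfrac12(1-\mu)\,b\,h'^2\le\tfrac16Th'^3+\tfrac1{24}Lh'^4,$$

so $h\ge c\sqrt b$ by (5.4). The same conclusion holds if $h'>1$, because $b\le2L$. By (3.1),

$$f(x)-f(x_+)\ge\tfrac12\mu b\min\{h,1\}^2\ge cb^2\ge c\,\omega^{2m}. \qquad □$$

**Proof of Theorem 3.1.** Suppose that $K$ iterations are performed at nonstationary points, and that every point recorded by the end of them has gradient norm above $\tau$. We show that

$$K\le C\tau^{2-2m}\ \text{ if }m>1,\qquad K\le C\log(1/\tau)\ \text{ if }m=1. \tag{5.5}$$

This implies (a) and (b).

Free steps occur in groups of at most $N$, each of which starts at a recorded point. The first step of the $j$-th group satisfies $c_2\tau\le\|d\|\le\Delta_0\delta^{j-1}$. Hence there are at most $C\log(1/\tau)$ free steps.

As is usual for nonmonotone methods (see [2]), we split the iterations into blocks of $M+1$. Consider a complete block without free steps, and let $E$ and $E'$ be the values of $F-f^*$ before and after it. The points produced in the block are the last $M+1$ recorded points. Applying both inequalities (5.3) to the one with the largest value, we obtain

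$$E'+c\,(E')^m\le E .$$

A step $-g/L$ shows that $f-f^*\ge\|g\|^2/(2L)$ on $\mathcal L_0$. Hence $\tau^2/(2L)\le E'\le L^2/(2\kappa)$. For any $S>0$, at most $1+CS^{1-m}$ such blocks have $E'\in[S,2S)$. Summing over $S=2^j\tau^2/(2L)\le L^2/(2\kappa)$, $j\ge0$, gives (5.5).

We turn to (c). Let $x\in\mathcal L_0$ with $0<\omega\le\bar\omega$. Then $d$ is chosen and every $\rho_i$ is positive. We show that

$$\|g+Hd\|\le C\omega^2. \tag{5.6}$$

A related estimate for truncated CG in trust regions is proved in [11].

The bound is clear unless CG_gen stops by rejecting some $p_i$. In that case, observe that $r_j=-g-H\sum_{l<j}\rho_lp_l$ and $\|\Pi H\|\le C\omega$. So (2.2) and (5.1) give $\|\Pi r_j\|\le C\omega^2$ for $j\le i$. By (2.2) we also have $\|r_{j+1}\|\le(1+L/\varepsilon)\|r_j\|$. The recurrence for $p_j$ therefore has bounded coefficients and at most $n$ steps, whence $\|\Pi p_i\|\le C\omega^2$. The rejection of $p_i$ implies

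$$\varepsilon\|p_i\|^2>p_i^THp_i\ge(\kappa-C\omega)\|p_i\|^2-\kappa\|\Pi p_i\|^2 .$$

Since $\varepsilon<\kappa$, we get $\|r_i\|\le\|p_i\|\le C\omega^2$. For small $\bar\omega$ this excludes $i=0$. Thus $g+Hd=-r_i$, and (5.6) holds.

By (5.6), Taylor's theorem and $\mu<1/2$,

$$\|\nabla f(x+d)\|\le C\omega^2\le\omega/2,\qquad f(x+d)\le f(x)+\tfrac12g^Td+C\omega^3\le f(x)+\mu g^Td .$$

Hence, once a point with $\omega\le\bar\omega$ is recorded, all later checks succeed and all steps are unit steps along $d$. From then on the gradient norms decrease quadratically. By (5.5) with $\bar\omega$ in place of $\tau$, such a point is recorded within $C$ iterations, unless a stationary point is met earlier. This proves (c). □

We now prove the lower bounds. Let $P$ denote either $P_w$ or $\tilde P_w$. We call $\xi_+=\xi+hv$ a *curvature step* if, for the function $P$, the vector $v$ satisfies (2.1), and (3.1) with $e=v$ holds for $h$ and fails for $h/\beta$. A subscript $+$ marks values at $\xi_+$.

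From here on, $c$ and $C$ depend only on $\beta,\mu,\chi$. For a sufficiently small $\bar f>0$, which depends on the same data, let

$$\mathcal R=\{\xi:\ |y|\le1/10,\ G>0,\ P_w\le\bar f\,\}.$$

On $\mathcal R$ we have $\|(y,\zeta)\|\le1$ and $0.98\le A\le1$, and $|u|,\eta,G$ are all $O(\sqrt P)$. We shall also use the elementary implication

$$|y|\le1/2\ \text{ and }\ A\ge0.99\quad\Longrightarrow\quad|y|<1/10. \tag{5.7}$$

**Lemma 5.3** *At every $\xi\in\mathcal R$ the least eigenvalue $\lambda$ of $\nabla^2P$ satisfies*

$$\tfrac12(|u|+wG)+3P\le-\lambda\le C\sqrt P. \tag{5.8}$$

*Consider any curvature step from $\xi$, and let $t\in\mathbb C$ be the $y$-component of $v$. Then $P(\xi_+)=P_w(\xi_+)$, and*

$$c\,(|u|+wG+P)\le h^2\le C\sqrt P, \tag{5.9}$$

$$P-P_+\ge ch^4, \tag{5.10}$$

$$|G_+-G|\le C(G+w+h)h^2, \tag{5.11}$$

$$|t|^2\ge0.9,\qquad |u_+-u+\tfrac12h^2t^2|\le Ch^3,\qquad G^2|\langle y,t\rangle|\le Ch^3. \tag{5.12}$$

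*If $\chi=1$ and $w=0$, then also $|G_+-G|\le CGh^2$.*

**Proof.** A dot denotes the derivative at $\xi$ along a direction $(t,\dot\zeta,\dot z)$. On the line with this direction and parameter $\alpha$,

$$u(\alpha)=u+\alpha\dot u-\tfrac12\alpha^2t^2,\qquad \eta(\alpha)=\eta+\alpha\dot\eta-\tfrac12\alpha^2w|t|^2, \tag{5.13}$$

where $\dot u=\dot\zeta-yt$ and $\dot\eta=\dot z-w\langle y,t\rangle$. Moreover,

$$\dot A=(-4+8|y|^2)\langle y,t\rangle,\qquad \ddot A\le(-4+24|y|^2)|t|^2.$$

*The eigenvalue.* Choose $|t|=1$ with $\langle u,t^2\rangle=|u|$, and choose $\dot\zeta,\dot z$ so that $\dot u=\dot\eta=0$. This direction has squared norm at most $1.02$, and

$$\ddot P=-|u|-wG+\tfrac12\ddot A\eta^2\le-|u|-wG-1.88\,\eta^2.$$

Since $3P\le\frac32(|u|^2+\eta^2)$ and $|u|$ is small, the left inequality in (5.8) follows. The right one holds because $\xi$ is within $C\sqrt P$ of the minimizer $(y,y^2/2,w|y|^2/2)$.

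*The direction.* From now on the direction is $v$. By (4.2), $\dot u$ and $\dot G$ are components of $\nabla^2P\,v$. Hence (2.1) and $A\dot\eta=\dot G-\dot A\eta$ give

$$|\dot u|+|\dot G|\le C\Lambda,\qquad|\dot\eta|\le C(\Lambda+G). \tag{5.14}$$

All these quantities are $O(\sqrt P)$. Thus $1=\|v\|^2\le1.02|t|^2+C\sqrt P$, and so $|t|^2\ge0.9$.

*The steplength.* By (3.1) and $P_+\ge0$ we have $\mu\Lambda h^2/2\le P$. Since $\Lambda\ge3\chi P$, it follows that $h\le(\mu\chi)^{-1/2}$. By the choice of $R$, we have $P=P_w$ at $\xi+\alpha v$ for $0\le\alpha\le h/\beta$. Now $|u_+|\le\sqrt{2P}$, and (5.13) yields $h^2\le C\sqrt P$.

On the same interval consider

$$\mathcal E(\alpha)=P(\xi+\alpha v)-P(\xi)+\gamma\alpha+\tfrac12\Lambda\alpha^2 .$$

This is a polynomial of degree at most eight, with bounded coefficients and no terms of degree below three. By (5.13) and (5.14), its cubic coefficient is $O(\sqrt P)$ and its quartic coefficient is $|t|^4(1+Aw^2)/8+O(\sqrt P)$. Since $h$ is small and $P\le C\Lambda$,

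$$\tfrac1{20}\alpha^4-C\sqrt\Lambda\,\alpha^3\le\mathcal E(\alpha)\le\alpha^4+C\sqrt\Lambda\,\alpha^3,\qquad 0\le\alpha\le h/\beta .$$

The test (3.1) reads $\mathcal E(\alpha)\le(1-\mu)(\gamma\alpha+\Lambda\alpha^2/2)$. Its failure at $h/\beta$ gives $\gamma h+\Lambda h^2\le C(h^4+\sqrt\Lambda\,h^3)$, and hence

$$\Lambda\le Ch^2,\qquad\gamma\le Ch^3. \tag{5.15}$$

Together with (5.8) and $\Lambda\ge\chi|\lambda|$, this completes (5.9).

The validity of the test at $h$, combined with $C\sqrt\Lambda\,h^3\le h^4/40+C'\Lambda h^2$, gives $h^4\le C(\gamma h+\Lambda h^2/2)\le C(P-P_+)$. This is (5.10).

*The change in $G$.* The coefficients of the polynomial $G(\alpha)=A(\alpha)\eta(\alpha)$ are $O(G+|\dot\eta|+w)$. Thus

$$|G_+-G|\le h|\dot G|+C(G+|\dot\eta|+w)h^2,$$

and (5.11) follows from (5.14) and (5.15).

If $\chi=1$ and $w=0$, then $v$ is an eigenvector, so $\dot G=-\Lambda\dot z=-\Lambda\dot\eta$. Therefore $(A+\Lambda)\dot\eta=-\dot A\eta$. This gives $|\dot\eta|\le CG$ and $|\dot G|\le CGh^2$, and the sharper bound follows.

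*The remaining estimates.* The second bound in (5.12) follows from (5.13)–(5.15). Differentiating (4.1), we find

$$-\gamma=\langle u,\dot u\rangle+\frac{G\dot G}{A}+\frac{2-4|y|^2}{A^2}\,G^2\langle y,t\rangle .$$

Here $|u|+G\le C\sqrt P\le Ch$, $|\dot u|+|\dot G|\le Ch^2$ and $\gamma\le Ch^3$. This proves the last bound in (5.12). □

The next lemma connects curvature steps with `ALA`.

**Lemma 5.4** *Let $f(x)=P(\nu x)$ with $\nu\ge1$. There is $\hat f>0$, independent of $w$, with the following property. Suppose that $\xi=\nu x\in\mathcal R$, $P(\xi)\le\hat f$ and*

$$\left[\chi\nu^2\left(\tfrac12wG+3P\right)\right]^{1+2a}\ge3P. \tag{5.16}$$

*Then $s=\hat s$ is chosen at $x$, and Step 3 performs a curvature step in the variable $\xi$.*

**Proof.** By (5.8), the least eigenvalue of $\nabla^2f(x)$ lies in $(-\varepsilon,0)$ if $\hat f$ is small. So $s=\hat s$. Relations (2.1), (5.8) and (5.16) then give $q(s)\le-\frac32P$.

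In the next two estimates the constants may also depend on $\nu$ and $\varepsilon$. By Proposition 2.1, $\|d\|=O(\sqrt P)$. Consequently

$$0\le f(x+d)=P+q(d)+O(P^{3/2}).$$

Hence $q(d)>-\frac32P\ge q(s)$ for small $\hat f$.

Finally, (2.1) and (3.1) are preserved by the substitution $\xi=\nu x$, under which steplengths are multiplied by $\nu$. □

As long as this lemma applies from the start of a run, every iterate is recorded, and Steps 2, 4 and 5 play no role. Below, $\xi_k=\nu x_k$, and a subscript $k$ marks quantities at $\xi_k$.

**Proof of Theorem 3.2.** We use $f(x)=\tilde P_w(\nu x)$, with $\nu$ depending only on $\beta,\mu,\chi$. Proposition 4.1 then provides $L$ and $\kappa$. By (4.2), $\|g_k\|\ge G_k$ whenever $\xi_k\in\mathcal R$.

*(a)* Take

$$\chi\nu^2=8,\qquad G_0=2\tau,\qquad \xi_0=(0,0,G_0),\qquad w=G_0^{(1-2a)/(1+2a)}\ge G_0 .$$

Then $P(\xi_0)=G_0^2/2$. Let $K$ be the first index with $G_K\le0.995\,G_0$, possibly infinite. We show by induction that, for $k<K$, the point $\xi_k$ lies in $\mathcal R$ and iteration $k$ is a curvature step.

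Suppose that $k<K$, $\xi_k\in\mathcal R$ and $P(\xi_k)\le G_0^2/2$. The left side of (5.16) is at least $(2wG_0)^{1+2a}\ge2G_0^2\ge3P(\xi_k)$, so Lemma 5.4 applies. If also $k+1<K$, then (4.1) gives

$$A_{k+1}\ge\frac{G_{k+1}^2}{2P(\xi_{k+1})}\ge0.995^2>0.99 .$$

Moreover $|y_{k+1}|\le1/10+h_k\le1/2$. By (5.7), $\xi_{k+1}\in\mathcal R$.

It follows that $K(\tau)\ge K$, and we may assume that $K$ is finite. By (5.10), $\sum_{k<K}h_k^4\le CG_0^2$. For $k<K$ we also have $G_k\le\sqrt{2P(\xi_k)}\le G_0\le w$. Summing (5.11) and using Hölder's inequality,

$$0.005\,G_0\le C\sum_{k<K}\left(wh_k^2+h_k^3\right)\le C\left(wK^{1/2}G_0+K^{1/4}G_0^{3/2}\right).$$

Therefore $K\ge c\min\{w^{-2},G_0^{-2}\}=cw^{-2}$, which is the stated bound.

*(b)* For $G>0$ define

$$V=\log\frac{2P}{G^2}=\log\left(\frac{|u|^2}{G^2}+\frac1A\right). \tag{5.17}$$

We first choose a small $w>0$, depending only on $\beta,\mu,\chi$. We then set $\chi\nu^2w=6$, and finally choose a small $f_1>0$. Let $\xi_0$ lie in the nonempty open set where $|y|<1/20$, $G>0$, $V<1$ and $P_w<f_1$. We show by induction that $\xi_k\in\mathcal R$ and $V_k\le1$.

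At such a point $3P\le9G^2$, so (5.16) holds and the iteration is a curvature step. For small $f_1$ we have $G+h\le w$. By (5.9), the ratio $Y=h^2/G$ is at most $C$. For small $w$, relations (5.10) and (5.11) give

$$|G_+/G-1|\le CwY\le\tfrac12,\qquad V_+-V\le-cY^2+CwY.$$

If $V\le1/2$, then $V_+\le1/2+Cw\le1$. If $V>1/2$, then $|u|\ge G/2$ by (5.17). In that case $Y\ge c$ by (5.9), and $V_+\le V$ for small $w$.

Furthermore, (5.9) and (5.10) give $P_+\le(1-cw^2)P$. The total length of the steps taken so far is thus at most $Cw^{-2}f_1^{1/4}$, which is below $1/20$ for small $f_1$. Hence $|y_+|\le1/10$, and the induction is complete. We conclude that $\|g_k\|\ge G_k\ge2^{-k}G_0$. □

**Proof of Theorem 4.1.** Here $w=a=0$ and $\chi\nu^2=1$, so (5.16) holds throughout $\mathcal R$. Let $V$ be given by (5.17), and put $v_0=1/400$. For a small $f_1>0$ define

$$\mathcal U=\{\xi:\ |y|<1/10,\ G>0,\ V<v_0,\ P_0(\xi)<f_1\}.$$

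Formula (5.17) shows that

$$|y|<1/40\ \text{ and }\ |u|<G/40\quad\Longrightarrow\quad V<v_0. \tag{5.18}$$

*(a)* Let $\xi_0\in\mathcal U$. We first show that the run stays in $\mathcal R\cap\{V\le4v_0\}$.

Consider a curvature step from a point of this set with $P<f_1$. There $G^2$ and $P$ are comparable. By (5.9), the ratio $X=h^2/P$ is at least $c$, and $G\le Ch$. Hence (5.11) gives

$$|G_+/G-1|\le Ch^3/\sqrt P=Ch^2\sqrt X. \tag{5.19}$$

By (5.9) the right side is at most $CP^{1/4}$, which is small. Using (5.10), we find constants $c_*,C_*>0$ such that

$$V_+-V\le h^2\left(-cX+C\sqrt X\right)\le h^2\left(C_*-2c_*X\right). \tag{5.20}$$

The right side may be positive. We therefore correct $V$ by a multiple of $U=\langle u,y^2\rangle$. By (5.9) and (5.12), $|u_+|\le Ch^2$ and

$$U_+-U=-\tfrac12h^2\langle t^2,y^2\rangle+O(h^3)=\tfrac12h^2|t|^2|y|^2-h^2\langle y,t\rangle^2+O(h^3).$$

The last bound in (5.12) gives $\langle y,t\rangle^2\le|\langle y,t\rangle|\le ChX$. Since $X\ge c$, we obtain

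$$U_+-U\ge h^2\left(0.45|y|^2-ChX\right).$$

Fix $\Gamma$ by $0.45\,\Gamma/40^2=C_*$, and let $\Phi=V-\Gamma U$. If $f_1$ is so small that $C\Gamma h\le c_*$, then

$$\Phi_+-\Phi\le h^2\left(C_*-c_*X-0.45\,\Gamma|y|^2\right). \tag{5.21}$$

Suppose that $V\ge v_0$. By (5.18), either $|y|\ge1/40$ or $|u|\ge G/40$. In the first case the right side of (5.21) is negative by the choice of $\Gamma$. In the second case (5.9) gives $X\ge c/\sqrt P$, and the right side is negative for small $f_1$. Thus $\Phi_+\le\Phi$ whenever $V\ge v_0$.

Reducing $f_1$, we may also assume that $\Gamma|U|\le v_0$, $\Gamma|U_+|\le v_0$ and, by (5.20), $V_+\le V+v_0$. Then $V<v_0$ implies $\Phi_+\le3v_0$.

In both cases the bound $\Phi\le3v_0$, which holds at $\xi_0$, is preserved. It gives $V_+\le4v_0$, so that $A_+\ge e^{-0.01}>0.99$. Since $G_+>0$ by (5.19) and $|y_+|\le1/2$, implication (5.7) yields $\xi_+\in\mathcal R$. By induction and Lemma 5.4, the run is infinite and bounded, and consists of curvature steps.

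We can now estimate the rate. Write $\varphi_k=1/f(x_k)$. By (5.10),

$$\varphi_{k+1}-\varphi_k\ge\frac{f(x_k)-f(x_{k+1})}{f(x_k)^2}\ge cX_k^2 .$$

Since $X_k\ge c$, this gives $\varphi_k\ge\varphi_0+ck$. It also gives $\sum_{j<k}X_j^2\le C\varphi_k$.

For the converse, (5.19) implies $G_{j+1}^{-2}-G_j^{-2}\le CX_j^{3/2}$. Recall that $G_k^{-2}$ and $\varphi_k$ are comparable. Summing, and using Hölder's and Young's inequalities,

$$\varphi_k\le C\varphi_0+Ck^{1/4}\Big(\sum_{j<k}X_j^2\Big)^{3/4}\le C\varphi_0+Ck^{1/4}\varphi_k^{3/4}\le C(\varphi_0+k)+\tfrac12\varphi_k .$$

Hence $\varphi_k\le C(\varphi_0+k)$, and (a) is proved.

*(b)* The function is even in $z$. So (a) also holds on the mirror image of $\mathcal U$, and we take the union of the two as the open set in the statement. We may then assume that $z>0$ at the starting point.

As long as $\xi_k\in\mathcal R$ and $|u_k|\ge G_k/40$, relations (5.9) and (5.10) give $f(x_{k+1})\le(1-c)f(x_k)$. The steps of this phase therefore have total length at most $Cf(x_0)^{1/4}$. If $x_0$ is close enough to the origin, then $|y_k|<1/40$ throughout the phase and at its end. At the same points, the last assertion of Lemma 5.3 gives

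$$G_k\ge G_0\prod_{j<k}\left(1-Ch_j^2\right)\ge G_0/2 .$$

In particular, these points stay in $\mathcal R$. Since $f(x_k)\ge G_k^2/2\ge G_0^2/8$, the phase is finite. At its end $|u_k|<G_k/40$, so $\xi_k\in\mathcal U$ by (5.18). The argument of part (a) applies from that iterate on. □
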